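# Optimal Trade-offs in Multi-Processor Linear Systems with Few Measurements per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian estimation of a length-$N$ signal from noisy Gaussian linear measurements spread over $P$ nodes, each storing a fixed number $m\ge2$ of rows of the matrix. Zhu, Baron, and Beirami showed, assuming a lossy state evolution, that message passing reaches an excess mean squared error $2^{-L}$ at a combined computation and communication cost of $O(L^2)$. We determine how far any protocol with a common per-node bit budget can improve on this. For a Gaussian signal, in the large system limit with $P/N$ tending to a constant above one, the smallest aggregate coding rate in $T$ rounds is
$$\frac L2+\frac{m-1}{2}\left(\frac LT+\log_2\min\{T,L\}\right)+O(1),$$
uniformly in $T$ and $L$. The same holds for Bernoulli Gaussian signals when $P/N$ is large enough. In these settings, if a round costs $b$, the optimal combined cost is $\frac L2+\sqrt{2b(m-1)L}+\frac{m-1}4\log_2L+O(1)$. The lower bound places no restriction on how messages are computed.

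## I. Introduction

### A. Motivation

A sensor network often observes an unknown signal $x\in\mathbb R^N$ through a linear system
$$y=Ax+z,$$
where each sensor knows only its own rows of $A\in\mathbb R^{M\times N}$ and its own entries of $y$. A fusion center estimates $x$ by exchanging messages with the sensors. Three quantities compete: the number of rounds $T$, the aggregate coding rate $R_{agg}$ (bits per node per signal entry), and the excess mean squared error (EMSE) above the minimum mean squared error (MMSE).

Zhu et al. [1] studied this trade-off for a lossy multi-processor version [2] of approximate message passing (AMP) [3], [4]. Write the desired EMSE as $\Delta=2^{-L}$. Assuming a lossy state evolution, they showed that the best coding rates grow about linearly over the iterations, and that the combined cost $bT+R_{agg}$ is $O(L^2)$. This optimizes one algorithm, and leaves open what other protocols can do.

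Work on distributed optimization suggests that the right order is $L$. Tsitsiklis and Luo [5] gave bounds that are logarithmic in the precision for two nodes, and later work treats many nodes [6], [7] and sharper quantizers [8]. Alimisis et al. [9] and Ghadiri et al. [10] combine differential coding with a compressed preconditioner. The multi-node bounds in these works hold up to constant or logarithmic factors. For rounds, Arjevani and Shamir [11] proved a general one-round lower bound, and asked for multi-round bounds that make no structural assumption. Precision has also been studied for streaming regression with limited memory [12], [13], where the resource is fresh samples.

We consider nodes that store a fixed number $m$ of rows, as suggested by the sensor network example of [1], where $m=4$. The network then sends on the order of $N^2$ bits, enough to describe the entire matrix coarsely. Bounds that lose a constant factor cannot reveal a trade-off here, because sending every row at full precision takes one round and rate $mL/2+O(1)$.

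### B. Contribution and organization

Define
$$F(T,\Delta)=\frac L2+\frac{m-1}{2}\left(\frac LT+\log_2\min\{T,L\}\right),\qquad L=\log_2\frac1\Delta. \tag{1}$$

Our first contribution (Section III) is a $T$-round scheme with aggregate rate $F(T,\Delta)+O(1)$. It applies to Gaussian signals at every measurement rate $M/N$, and to Bernoulli Gaussian signals at large measurement rates. Its architecture, a compressed preconditioner followed by differential coding, is that of [9], [10]. What we add is an allocation of precision that loses only a constant in total.

Our second and main contribution (Section IV) is the matching lower bound $F(T,\Delta)-O(1)$. It holds for these signals and for all protocols, provided that $P/N$ tends to a constant above one. Without this proviso we prove the weaker bound $L/2-O(1)$. We are not aware of earlier lower bounds that identify either the $L/T$ term or the logarithmic term of (1).

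Where both bounds apply, they give the Pareto optimal surface and the optimal combined cost to within an additive constant (Section V). Section II sets up the problem, and Section VI concludes. The longer proofs appear in the appendices.

## II. Background

### A. Multi-processor linear system

The entries $A_{ij}\sim\mathcal N(0,1/M)$, $z_i\sim\mathcal N(0,\sigma_Z^2)$, and $x_i\sim f_X$ are independent, with $\sigma_Z^2>0$ and $\mathbb E[X^2]<\infty$. Node $p\in\{1,\dots,P\}$ stores $D^p=(A^p,y^p)$, which consists of $m=M/P\ge2$ rows and their measurements. We let $N\to\infty$ with $m$ fixed and $M/N\to\kappa\in(0,\infty)$. Thus $\kappa>m$ means that there are more nodes than unknowns.

Let $x^*=\mathbb E[x\mid A,y]$. By orthogonality, the EMSE of an estimate $\hat x$ is $\frac1N\mathbb E\|\hat x-x^*\|^2$. The residual of node $p$ at a point $w$ is $r^p(w)=y^p-A^pw$. We write $r_*^p=r^p(x^*)$ and $e^p=r_*^p/\|r_*^p\|$.

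The letters $c,C$ denote positive constants that may change from line to line. They depend on $(m,\kappa,\sigma_Z^2,f_X)$, but never on $N$, $T$, $\Delta$, or the protocol. "With high probability" (w.h.p.) and $o(\cdot)$ refer to $N\to\infty$ with everything else fixed. We assume $\Delta\le1/8$.

Let $\mathcal B=\{w:\|w\|^2\le(\mathbb E[X^2]+1)N\}$. Jensen's inequality and the law of large numbers show that $\|x^*\|^2/N$ is uniformly integrable and that $x^*\in\mathcal B$ w.h.p. By standard bounds on Gaussian matrices [14], w.h.p.
$$\|A\|\le C,\qquad \lambda_{\min}(A^\top A)\ge(1-\kappa^{-1/2})_+^2-o(1),\qquad \max_p\big\|\tfrac MNA^pA^{p\top}-I\big\|=o(1). \tag{2}$$
Hence, w.h.p., for all $w\in\mathcal B$ and all $w'$,
$$\sum_p\|r^p(w)\|^2\le CN,\qquad \sum_p\|r^p(w)-r^p(w')\|^2\le C\|w-w'\|^2. \tag{3}$$

### B. Protocols and their cost

**Definition 1 (Protocol).** A protocol with coding rates $(R_1,\dots,R_T)$ has $T$ rounds. In round $t$, every node sends $\lfloor NR_t\rfloor$ bits. These are an arbitrary function of its data, shared randomness, and all messages of earlier rounds. The fusion center, which does not know $A$, computes $\hat x$ from the messages and the shared randomness.

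As in [1], broadcasts from the fusion center and the complexity of quantization are free. Multi-processor AMP with vector quantization is such a protocol.

**Definition 2 (Optimal rate and cost).** Let $R^*(T,\Delta)$ be the infimum of $R_{agg}=\sum_tR_t$ over $T$-round protocols with $\limsup_{N\to\infty}\mathrm{EMSE}\le\Delta$. For a cost $b>0$ per round, the optimal combined cost is
$$C^b(\Delta)=\min_T\{bT+R^*(T,\Delta)\}.$$

### C. Assumptions on the prior

Our proofs use the prior only through the following properties. Here $\psi:\mathbb R\to\mathbb R$ is a Lipschitz function applied entrywise, and
$$G(w)=A^\top(y-Aw)-\psi(w).$$

- **(A1)** $\|G(x^*)\|/\sqrt N\to0$ in probability.
- **(A2)** For every $\varepsilon>0$ there is $c>0$ such that, w.h.p., $\|r_*^p\|\ge c$ for all but $\varepsilon P$ nodes.
- **(A3)** $\inf\psi'>-(1-\kappa^{-1/2})_+^2$.

**Lemma 1.** *(a) For the prior $\mathcal N(0,1)$, (A1)–(A3) hold for all $\kappa$ and $\sigma_Z^2$.*

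*(b) For the Bernoulli Gaussian prior $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, (A1) and (A2) hold whenever centralized AMP converges to the MMSE, as assumed in [1]. All three hold for $\kappa\ge\kappa_0(\rho,\sigma_Z^2)$.*

The proof appears in Appendix A.

## III. Achievable Rates Using a Coarse Copy of the Matrix

Our quantizer simulates a Gaussian test channel by rejection sampling, a standard technique (cf. Harsha et al. [15]).

**Lemma 2.** *Fix $q>1$. Suppose that a node holds $v\in\mathbb R^N$, and that a number $s>0$ with $s\ge\|v\|$ is public. Using $\frac N2\log_2q+o(N)$ bits, the node can convey a vector whose law is within total variation $o(1/N)$, uniformly in $v$ and $s$, of the law of*
$$\hat v=v+\frac{s}{\sqrt{q-1}}\,g,\qquad g\sim\mathcal N(0,I/N).$$

**The scheme.** Fix $q\ge4$ and $d\in(0,1)$. Set $x_0=0$ and $u_1^p=0$.

1. In round 1, each node sends each of its rows using Lemma 2, with $s^2=2N/M$ and with $1+2/d$ in place of $q$. The fusion center obtains $\hat A=A-E$, where $E$ has independent $\mathcal N(0,d/M)$ entries. Node $p$ knows its block $E^p$.
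2. In every round $t\ge1$, node $p$ sends $r_t^p$, which is $r^p(x_{t-1})$ rounded to multiples of $N^{-2}$.
3. In every round $t\ge2$, node $p$ forms $v_t^p=E^{p\top}r_t^p-u_{t-1}^p$. It sends $s_t^p$, the least multiple of $N^{-2}$ above $\|v_t^p\|$, and conveys $\hat v_t^p$ using Lemma 2. Both sides set $u_t^p=u_{t-1}^p+(1-1/q)\hat v_t^p$.
4. After round $t$, the fusion center stacks the $r_t^p$ into $r_t$ and broadcasts the solution $x_t$ of
$$\hat A^\top\big(r_t-\hat A(x_t-x_{t-1})\big)+\sum_pu_t^p=\psi(x_t). \tag{4}$$

The output is the projection of $x_T$ onto $\mathcal B$. Scalars are sent with $O(\log N)$ bits in the range $[-N,N]$. If any step fails, the output is an arbitrary point of $\mathcal B$. The coding rates are
$$R_1=\tfrac m2\log_2(1+2/d)+o(1),\qquad R_2=\dots=R_T=\tfrac12\log_2q+o(1). \tag{5}$$

**Theorem 1 (Achievability).** *Under (A1) and (A3), $R^*(T,\Delta)\le F(T,\Delta)+C$ for all $T\ge1$ and $\Delta\le1/8$.*

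Lemma 2 and Theorem 1 are proved in Appendix B.

*Remark 1.* Each node computes two matrix-vector products per round, as in multi-processor AMP. The fusion center does more: it stores $\hat A$ and solves the strongly convex problem (4). This fits the sensor network cost model of [1], which charges for time spent at the sensors.

## IV. A Lower Bound for All Protocols

### A. Intuition

To compute $x^*$ with EMSE $\Delta$, the fusion center must learn $A^{p\top}e^p$ with relative squared error about $\Delta$. This is one combination of the $m$ rows of node $p$, and it costs rate $L/2$. The difficulty is that the node does not know $e^p$ in advance.

Take $m=2$, and picture the fusion center's uncertainty about the two rows as an ellipse. The short axis must follow the current guess of $e^p$. When the squared error falls by a factor $q$, the ellipse becomes thinner, and it also turns by an angle comparable to its previous width. The new ellipse lies inside the old one, so turning shortens the long axis. The inverse square of that axis grows by about $q$.

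After $T$ rounds with $q=\Delta^{-1/T}$, the other direction has been revealed to precision $T\Delta^{-1/T}$. Paying for $m-1$ such directions, and optimizing over the number of rounds actually used, gives (1).

### B. Geometric interpretation of a protocol

We now attach nested ellipsoids to an arbitrary protocol. By fixing the shared randomness, we may assume that the protocol is deterministic. Let $\Pi_t$ denote all messages of rounds $1,\dots,t$.

The data consistent with $\Pi_t$ form a product set [16]. Its $p$th factor contains the values of $D^p$ for which node $p$ sends its observed messages in response to the observed $\Pi_{t-1}$. The $D^p$ are independent given $x$, so they remain independent given $(x,\Pi_t)$, each being conditioned on its own factor. Define
$$\Sigma_t^p=\mathbb E\left[\frac{A^{p\top}A^p}{\|A^p\|_F^2}\,\middle|\,x,\Pi_t\right].$$
This matrix has trace one, so at most $\sqrt N$ of its eigenvalues exceed $N^{-1/2}$. Let $Q_t^p$ project onto the orthogonal complement of all the corresponding eigenvectors of $\Sigma_0^p,\dots,\Sigma_t^p$. Since $\Sigma_0^p=I/N$, we have $Q_0^p=I$. By construction,
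$$\operatorname{rank}Q_t^p\ge N-T\sqrt N,\qquad Q_t^p\Sigma_t^pQ_t^p\preceq N^{-1/2}I. \tag{6}$$

We regard $A^pQ_t^p$ as the hidden part of $A^p$, and set
$$K_t^p=\tfrac MNA^pQ_t^pA^{p\top}\in\mathbb R^{m\times m},\qquad V_t^p=e^{p\top}K_t^pe^p.$$
Two properties hold for every outcome:

- **Nesting:** $K_0^p\succeq K_1^p\succeq\dots\succeq K_T^p$.
- **Causality:** $K_0^p,\dots,K_{t}^p$ are functions of $(x,\Pi_{t-1},D^p)$, because the $p$th factor does not involve the round-$t$ messages of other nodes.

Moreover, $\max_p\|K_0^p-I\|=o(1)$ w.h.p. by (2).

The next lemma gives the cost of turning. For $K\succ0$ and a unit vector $e$, the precision in the directions other than $e$ is measured by
$$\Omega(K,e)=\left(\frac{e^\top Ke}{\det K}\right)^{1/(m-1)}.$$

**Lemma 3.** *Let $K\succeq K'\succ0$ be $m\times m$ matrices. There are unit vectors $k_1,\dots,k_m$, depending only on $K$ and $K'$, such that the following hold for every unit vector $e$, with $\phi=\min_j|\langle k_j,e\rangle|$.*

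*(a) $\dfrac{e^\top K'e}{e^\top Ke}\ge\dfrac{\det K'}{\det K}$. Equivalently, $\Omega(K',e)\ge\Omega(K,e)$.*

*(b) If $\det K'\le\frac12\det K$, then $\Omega(K',e)-\Omega(K,e)\ge\dfrac{\phi^2}{8\,e^\top K'e}$.*

*Proof.* Diagonalizing $K^{-1/2}K'K^{-1/2}$ gives
$$K=\sum_j\mu_jk_jk_j^\top,\qquad K'=\sum_j\nu_j\mu_jk_jk_j^\top,$$
with unit vectors $k_j$, $\mu_j>0$, and $\nu_j\in(0,1]$. Part (a) follows from $\min_j\nu_j\ge\prod_j\nu_j$.

For (b), we may assume $\phi>0$. Let $\Lambda=\ln(\det K/\det K')\ge\ln2$, and write $\nu_j=\exp(-\lambda_j\Lambda)$, so that $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. For $\tau\in[0,\Lambda]$, put
$$K(\tau)=\sum_j\exp(-\lambda_j\tau)\mu_jk_jk_j^\top,\qquad \beta_j=\exp(-\lambda_j\tau)\mu_j\langle k_j,e\rangle^2.$$
Let $V=\sum_j\beta_j=e^\top K(\tau)e$ and $\Omega=\Omega(K(\tau),e)$. Since $\det K(\tau)=\exp(-\tau)\det K$,
$$\frac{d\Omega}{d\tau}=\frac{\Omega}{(m-1)V}\sum_j\lambda_j(V-\beta_j). \tag{7}$$

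Expand $\det(k_1,\dots,k_m)$ along its first row, in an orthonormal basis that begins with $e$. By Hadamard's inequality,
$$|\det(k_1,\dots,k_m)|\le\sum_j|\langle k_j,e\rangle|\le m\,\phi^{-(m-1)}\prod_j|\langle k_j,e\rangle|.$$
Hence $\det K(\tau)\le m^2\phi^{-2(m-1)}\prod_j\beta_j$. Using $V\ge\beta_j$ and then the AM–GM inequality,
$$\Omega^{m-1}\ge\frac{\phi^{2(m-1)}}{m^2\prod_{i\ne j}\beta_i}\ge\frac1{m^2}\left(\frac{(m-1)\phi^2}{V-\beta_j}\right)^{m-1}.$$
Because $m^2\le4^{m-1}$, we get $\Omega\,(V-\beta_j)\ge(m-1)\phi^2/4$ for every $j$. Thus (7) gives $d\Omega/d\tau\ge\phi^2/(4V)$. By (a), $V\le\exp(\Lambda-\tau)\,e^\top K'e$. Integrating over $[0,\Lambda]$ proves (b). ∎

### C. The lower bound

Three lemmas connect these matrices to the protocol. They are proved in Appendices C–E. The first says that the coding rate limits the volume.

**Lemma 4.** *W.h.p., $\det K_T^p\ge c\,2^{-2R_{agg}}$ for all $p$.*

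The second says that if $x^*$ can be estimated without further access to some nodes, then most of their ellipsoids are thin in the direction $e^p$.

**Lemma 5.** *Assume (A1) and (A2). For every $\varepsilon>0$ there is $C$ with the following property. Fix $0\le t\le T$, $\delta>0$, and a set $\mathcal I$ of nodes. Let $w\in\mathcal B$ be a function of $x$, $\Pi_t$, and $(D^p)_{p\notin\mathcal I}$. Then, w.h.p., $\|w-x^*\|^2\le\delta N$ implies that $V_t^p\le C\delta$ for all but $\varepsilon P$ of the nodes in $\mathcal I$.*

The third says that a constant fraction of the nodes cannot predict $e^p$ to much better than the current width of the ellipsoids.

**Lemma 6.** *Assume (A1), (A2), and $\kappa>m$. There is $\gamma>0$ such that for every $\varepsilon>0$ there is $C$ with the following property. Fix $0\le t\le T$ and $\phi>0$. Let the unit vectors $k_1^p,\dots,k_m^p$ be functions of $(x,\Pi_t,D^p)$. Then, w.h.p., at least one of the following holds:*

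*(i) at least $\gamma P$ nodes satisfy $\min_j|\langle k_j^p,e^p\rangle|>\phi$;*

*(ii) all but $\varepsilon P$ nodes satisfy $V_t^p\le C\phi^2$.*

We can now state our main result.

**Theorem 2 (Lower bound).** *Assume (A1) and (A2), and let $T\ge1$ and $\Delta\le1/8$. For every $\kappa$, we have $R^*(T,\Delta)\ge L/2-C$. If $\kappa>m$, then*
$$R^*(T,\Delta)\ge F(T,\Delta)-C.$$

Theorem 2 is proved in Appendix F.

*Remark 2.* The rates enter the proof only through Lemma 4. Theorem 2 therefore also covers prefix-free messages of adaptive length, provided that no node sends more than $NR_{agg}$ bits in total. We do not claim it for budgets that hold only on average over the nodes.

## V. Achievable Performance Region

Theorems 1 and 2 locate the Pareto optimal surface of $(T,R_{agg},\mathrm{EMSE})$.

**Corollary 3.** *Assume (A1)–(A3) and $\kappa>m$. Then $|R^*(T,\Delta)-F(T,\Delta)|\le C$ for all $T\ge1$ and $\Delta\le1/8$. For fixed $b>0$, as $\Delta\to0$,*
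$$C^b(\Delta)=\frac L2+\sqrt{2b(m-1)L}+\frac{m-1}{4}\log_2L+O(1),$$
*and every optimal number of rounds is $(1+o(1))\sqrt{(m-1)L/(2b)}$.*

*Proof.* The first claim combines the two theorems. The function $bT+(m-1)L/(2T)$ has minimum $\sqrt{2b(m-1)L}$, attained at $T_0=\sqrt{(m-1)L/(2b)}$. Taking $T=\lceil T_0\rceil$ gives the upper bound on $C^b$. If $T/T_0$ stays away from one, this function exceeds its minimum by a term of order at least $\sqrt L$, which outweighs $\log_2L$. Hence any optimal $T$ satisfies $T/T_0\to1$, and then $\log_2\min\{T,L\}=\frac12\log_2L+O(1)$. ∎

**Corner points.** Under the assumptions of Corollary 3:

- With one round, $R^*=mL/2+O(1)$. Sending all rows at the target precision is optimal up to a constant.
- With a fixed number of rounds, the coefficient of $L$ is $\frac12\big(1+\frac{m-1}T\big)$. For $m=4$ and $T=1,2,3$, it is $2$, $5/4$, and $1$.
- When rounds are free,
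$$\inf_TR^*(T,\Delta)=\frac12\log_2\frac1\Delta+\frac{m-1}2\log_2\log_2\frac1\Delta+O(1).$$

*Remark 3.* For a Gaussian signal and $\kappa\le m$, our theorems still give $L/2-C\le C^b(\Delta)\le L/2+O(\sqrt L)$. We have not determined the lower-order terms there. The Bernoulli Gaussian example of [1] has $\kappa=0.4$ and lies outside Corollary 3.

## VI. Conclusion

We studied multi-processor linear systems with a fixed number of rows per node. For Gaussian signals, the $O(L^2)$ combined cost of [1] can be lowered to $(\frac12+o(1))L$, and no further. With more nodes than unknowns, we determined the whole trade-off between rounds, rate, and EMSE up to an additive constant in the rate. The same holds for Bernoulli Gaussian signals at large measurement rates. In these settings the optimal number of rounds has order $\sqrt L$, and a near-optimal rate sequence has one large entry followed by equal ones. The sharp trade-off for $\kappa\le m$ remains open.

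## Appendix

### A. Proof of Lemma 1

(a) Take $\psi(w)=\sigma_Z^2w$. Then $G(x^*)=0$, and (A3) holds. The residual $y-Ax^*=\sigma_Z^2(AA^\top+\sigma_Z^2I)^{-1}y$ has a rotation-invariant law on $\mathbb R^M$, and its norm is at least $c\sqrt M$ w.h.p. This gives (A2).

(b) The conditional mean denoiser at noise variance $s$ is
$$\eta(f;s)=\frac f{1+s}\left[1+\frac{1-\rho}\rho\sqrt{\frac{1+s}s}\exp\left(-\frac{f^2}{2s(1+s)}\right)\right]^{-1}.$$
For $s$ in a compact subset of $(0,\infty)$, its derivative in $f$ lies between two positive constants. Also, $\eta(f;s)/f$ is continuous in $s$, uniformly in $f$.

Centralized AMP iterates
$$x_{t+1}=\eta(x_t+A^\top r_t;\sigma_t^2),\qquad r_t=y-Ax_t+\omega_tr_{t-1},$$
where $\omega_t$ is the Onsager coefficient and $\sigma_{t+1}^2=\sigma_Z^2+\mathrm{mmse}(\sigma_t^2)/\kappa$. Here $\mathrm{mmse}(s)$ is the error of the scalar denoiser. State evolution [4, Theorem 1 and Lemma 1] states that, as $N\to\infty$:

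- $\|x_{t+1}-x\|^2/N\to\mathrm{mmse}(\sigma_t^2)$, and $x_{t+1}\in\mathcal B$ w.h.p.;
- $\omega_{t+1}\to\mathrm{mmse}(\sigma_t^2)/(\kappa\sigma_t^2)$;
- the empirical law of the entries of $r_t$ tends to $\mathcal N(0,\sigma_t^2)$.

As $t\to\infty$, we have $\sigma_t^2\downarrow\sigma_\infty^2$, so the limit of $\omega_t$ tends to $\omega=1-\sigma_Z^2/\sigma_\infty^2\in[0,1)$.

Write $\simeq$ when the distance between two vectors, divided by $\sqrt N$, tends to zero in probability as $N\to\infty$ and then $t\to\infty$. If AMP converges to the MMSE, then orthogonality, applied to the projection of $x_t$ onto $\mathcal B$, gives $x_t\simeq x^*$. Unrolling the recursion for $r_t$ gives $r_t\simeq(y-Ax^*)/(1-\omega)$, which proves (A2). It follows that
$$x^*\simeq\eta\Big(x^*+\frac{A^\top(y-Ax^*)}{1-\omega};\sigma_\infty^2\Big).$$
Applying the Lipschitz inverse of $\eta$ proves (A1), with $\psi(w)=(1-\omega)(\eta^{-1}(w;\sigma_\infty^2)-w)$.

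For $\kappa\ge1$, all fixed points of state evolution lie in $[\sigma_Z^2,\sigma_Z^2+1]$. Thus $\psi'\ge-1+c$ with $c$ independent of $\kappa$, and (A3) holds for large $\kappa$. For large $\kappa$, the state evolution map is also a contraction on this interval, so its fixed point is unique. When the fixed point is unique, the limiting MMSE equals the error at that fixed point [17, Theorems 1 and 2]. Hence AMP converges to the MMSE. ∎

### B. Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* After rescaling, the target law is $\mathcal N(\mu,I)$ with $\|\mu\|^2\le(q-1)N$. Its log-likelihood ratio against $\mathcal N(0,qI)$ at the point $\mu+h$ is
$$\tfrac N2\ln q-\tfrac12\|h\|^2+\tfrac1{2q}\|\mu+h\|^2.$$
For $h\sim\mathcal N(0,I)$, this has mean at most $\frac N2\ln q$. It exceeds $\ln\Gamma:=\frac N2\ln q+N^{2/3}$ with probability $o(1/N)$, by Gaussian and chi-squared tail bounds.

The node scans $\lceil N\Gamma\rceil$ shared samples from $\mathcal N(0,qI)$, accepts each with probability $\min\{1,\text{ratio}/\Gamma\}$, and sends the index of the first accepted sample. Some sample is accepted except with probability $\exp(-N/2)$, and its law is within $o(1/N)$ of the target. ∎

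*Proof of Theorem 1.* We may assume $T\le L/3$. Otherwise we use only $\lfloor L/3\rfloor$ rounds, and $F(\lfloor L/3\rfloor,\Delta)\le F(T,\Delta)+C$. Choose
$$q=(T\Delta)^{-1/T}\ge4,\qquad d=\frac1{B^2Tq},$$
where $B$ is a large constant. By (5) and $q\le\Delta^{-1/T}$,
$$R_{agg}\le\tfrac12\log_2(Tq^T)+\tfrac{m-1}2\log_2(Tq)+m\log_2(2B)\le F(T,\Delta)+m\log_2(2B).$$

It remains to bound the EMSE. Below, $C$ does not depend on $B$. The scheme uses Lemma 2 $O(N)$ times, so we may treat the test channels as exact at a total variation cost of $o(1)$. Then $\|E\|\le C\sqrt d$ w.h.p.

**The fusion center.** Let $H(w)=\hat A^\top\hat Aw+\psi(w)$. By (2) and (A3), for large $B$, $H$ is w.h.p. the gradient of a $c$-strongly convex function. Thus (4) has a unique solution, and $H^{-1}$ is $C$-Lipschitz. With $n_t^p=E^{p\top}r_t^p-u_t^p$, equation (4) and (A1) give
$$H(x_t)-H(x^*)=(\hat A^\top\hat A-A^\top A)(x_{t-1}-x^*)-\sum_pn_t^p+o(\sqrt N). \tag{8}$$

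**The quantization errors.** Let $g_t^p$ be the noise in the test channel of node $p$ in round $t$. For $t\ge2$,
$$v_t^p=n_{t-1}^p+E^{p\top}(r_t^p-r_{t-1}^p),\qquad n_t^p=\frac{v_t^p-\sqrt{q-1}\,s_t^pg_t^p}q.$$
Therefore $n_t^p=E^{p\top}a_t^p+\xi_t^p$ and $v_t^p=qE^{p\top}a_t^p+\xi_{t-1}^p$, where $a_1^p=r_1^p$, $\xi_1^p=0$, and
$$a_t^p=\frac{a_{t-1}^p+r_t^p-r_{t-1}^p}q,\qquad \xi_t^p=\frac{\xi_{t-1}^p-\sqrt{q-1}\,s_t^pg_t^p}q.$$

W.h.p., uniformly in $p$, the Gram matrix of $g_2^p,\dots,g_T^p$ tends to the identity and $\|E^pg_t^p\|\to0$. Since $\xi_t^p$ lies in the span of $g_2^p,\dots,g_t^p$, we have, up to factors $1+o(1)$,
$$\|\xi_t^p\|^2=\frac{\|\xi_{t-1}^p\|^2+(q-1)(s_t^p)^2}{q^2},\qquad \|v_t^p\|^2\le\|\xi_{t-1}^p\|^2+Cq^2d\|a_t^p\|^2. \tag{9}$$
Given the data and all earlier noise, $\sum_ps_t^pg_t^p$ is a centered Gaussian vector with covariance $\sum_p(s_t^p)^2I/N$. Its norm concentrates, and it is asymptotically orthogonal to $\sum_p\xi_{t-1}^p$. By induction on $t$, w.h.p.,
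$$\Big\|\sum_p\xi_t^p\Big\|^2=(1+o(1))\sum_p\|\xi_t^p\|^2. \tag{10}$$

**The recursion.** Put
$$\delta_t^2=\frac{\|x_t-x^*\|^2}N,\qquad \alpha_t^2=\frac1N\sum_p\|a_t^p\|^2,\qquad \chi_t^2=\frac1N\sum_p\|\xi_t^p\|^2.$$
W.h.p., $\delta_0,\alpha_1\le C$ and $\chi_1=0$. Equations (8)–(10) give the following, up to $o(1)$ terms that we omit:
$$\delta_t\le C\sqrt d\,(\delta_{t-1}+\alpha_t)+C\chi_t\qquad(t\ge1),$$
$$\alpha_t\le\frac{\alpha_{t-1}+C(\delta_{t-1}+\delta_{t-2})}q,\qquad \chi_t^2\le\frac{\chi_{t-1}^2}q+Cqd\,\alpha_t^2\qquad(t\ge2).$$

Let $\lambda=q^{-1/2}\le1/2$. We claim that $\delta_t\le\lambda^t/\sqrt T$ for $1\le t\le T$. Suppose that this holds for the indices $1,\dots,t-1$. Unrolling the recursion for $\alpha$ gives $\alpha_i\le C(\lambda^{2i-2}+\lambda^i/\sqrt T)$ for $i\le t$. Hence
$$q^t\chi_t^2\le Cqd\sum_{i=2}^tq^i\alpha_i^2\le Cqd\sum_{i=2}^t\Big(\lambda^{2i-4}+\frac1T\Big)\le Cqd.$$
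It follows that $\delta_t\le C\sqrt d\,\lambda^{t-1}=(C/B)\lambda^t/\sqrt T$. This proves the claim for large $B$.

Thus $\delta_T^2\le q^{-T}/T=\Delta$ w.h.p. The same bounds show that all transmitted scalars are $O(\sqrt N)$, so no step fails w.h.p. Since $\hat x\in\mathcal B$ and $\|x^*\|^2/N$ is uniformly integrable, $\limsup_N\mathrm{EMSE}\le\Delta$. ∎

### C. Proof of Lemma 4

Fix $x$ and the data of all nodes other than $p$. These are independent of $A^p$. The transcript $\Pi_T$ is now determined by the messages of node $p$. Hence $Q_T^p$ belongs to a fixed family of at most $2^{NR_{agg}}$ projectors.

For a fixed projector $Q$ of rank $k\ge k_0=N-\lfloor T\sqrt N\rfloor$, the determinant of $K=\frac MNA^pQA^{p\top}$ is a product of independent variables $\chi^2_j/N$, with $j=k,\dots,k-m+1$. Take $s=(k_0-m)/2$. By Stirling's formula,
$$\mathbb E(\chi_j^2/N)^{-s}=(N/2)^s\,\frac{\Gamma(j/2-s)}{\Gamma(j/2)}=\exp(N/2+o(N)).$$
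Markov's inequality gives
$$\Pr\big\{\det K\le\exp(-m-1)\,2^{-2R_{agg}}\big\}\le2^{-NR_{agg}}\exp(-N/2+o(N)).$$
A union bound over projectors and nodes completes the proof. ∎

### D. Proof of Lemma 5

Let $\mathbb E'$ denote expectation given $x$, $\Pi_t$, and $(D^p)_{p\notin\mathcal I}$. Under $\mathbb E'$, the vector $w$ is fixed and the $D^p$ with $p\in\mathcal I$ are independent. Sums below run over $\mathcal I$. Define
$$X_p=A^{p\top}r^p(w),\qquad U_p=Q_t^pX_p\,\mathbf 1\{\|A^p\|_F\|r^p(w)\|\le\ln N\},$$
and let $\tilde U_p=U_p-\mathbb E'U_p$ and $Z=\sum_p\tilde U_p$. Since $X_pX_p^\top\preceq\|r^p(w)\|^2A^{p\top}A^p$, (6) gives
$$\mathbb E'U_pU_p^\top\preceq\vartheta I,\qquad \vartheta=N^{-1/2}\ln^2N.$$
In particular, $\|\mathbb E'U_p\|^2\le\vartheta$ and $\mathbb E'\tilde U_p\tilde U_p^\top\preceq\vartheta I$.

Consider any $Y=Y_0+\sum_pY_p$ in which, under $\mathbb E'$, $Y_0$ is fixed and $Y_p$ depends only on $D^p$. By independence and centering,
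$$\begin{aligned}
\mathbb E'\Big(\sum_p\langle Y-Y_p,\tilde U_p\rangle\Big)^2&=\sum_p\mathbb E'\langle Y-Y_p,\tilde U_p\rangle^2+\sum_{p\ne p'}\mathbb E'\big[\langle Y_{p'},\tilde U_p\rangle\langle Y_p,\tilde U_{p'}\rangle\big]\\
&\le3\vartheta P\,\mathbb E'\Big[\|Y\|^2+\sum_p\|Y_p\|^2\Big].
\end{aligned}$$
Apply this to $(Y,Y_p)=(G(w),X_p)$ and to $(Y,Y_p)=(Z,\tilde U_p)$. In both cases the last bracket has unconditional mean $O(N)$, because $w\in\mathcal B$. So both sums of cross terms are $o(N)$ in probability.

Let $S=\sum_p\|U_p\|^2$. Since $\langle X_p,U_p\rangle=\|U_p\|^2$ and $\|\mathbb E'U_p\|^2\le\vartheta$, we obtain, in probability,
$$\langle G(w),Z\rangle=S+o(N),\qquad \|Z\|^2=S+o(N).$$
Expanding $\|G(w)-Z\|^2\ge0$ yields $S\le\|G(w)\|^2+o(N)$.

Now suppose that $\|w-x^*\|^2\le\delta N$. The map $G$ is $C$-Lipschitz w.h.p., so (A1) gives $S\le C\delta N$. By (3), (A2), and Markov's inequality, for all but $\varepsilon P$ nodes in $\mathcal I$ the indicator in $U_p$ equals one and
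$$\|U_p\|^2\le C\delta,\qquad \|r^p(w)-r_*^p\|^2\le C\delta,\qquad \|r_*^p\|\ge c.$$
For these nodes, $\|Q_t^pA^{p\top}r_*^p\|\le\|U_p\|+C\|r^p(w)-r_*^p\|\le C\sqrt\delta$. Hence $V_t^p\le C\delta$. ∎

### E. Proof of Lemma 6

We first show that more than $N$ approximate linear constraints leave only a bounded list of candidates, even when the constraints are chosen after seeing $A$.

**Lemma 7.** *For every $\alpha>1$ there is $C$, and for every $\phi>0$ there is an integer $n_0$ independent of $N$, such that w.h.p. the following holds for all choices of unit vectors $k_1^p,\dots,k_m^p$. The set of $w\in\mathcal B$ satisfying*
$$\min_j|\langle k_j^p,r^p(w)\rangle|\le\phi\quad\text{for at least }\alpha N\text{ nodes }p \tag{11}$$
*is covered by $n_0$ balls of radius $C\phi\sqrt N$.*

*Proof.* Assume $\phi\le1$, since otherwise one ball suffices. Let $\alpha'=(1+\alpha)/2$.

**Rounding.** Round each $k_j^p$ to a $\phi$-net of the unit sphere. There are at most $(3/\phi)^{m^2P}$ rounded families. Round $w$ to a point $w'\in\phi\mathbb Z^N$, which lies in $2\mathcal B$. Each inner product changes by at most $\phi\|r^p(w)\|+\|A^p(w-w')\|$. By (3), this is at most $C\phi$ for all but $(\alpha-\alpha')N$ nodes.

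Call a point of $\phi\mathbb Z^N\cap2\mathcal B$ *admissible* if it satisfies (11) for the rounded family, with $C_1\phi$ and $\alpha'$ in place of $\phi$ and $\alpha$. For a suitable constant $C_1$, every solution of (11) rounds to an admissible point.

**Counting chains.** Fix $x$, $z$, and a rounded family. A *chain* is a sequence of admissible points $w_1,w_2,\dots$ in which each $w_i$ is at distance at least $h_0\phi\sqrt N$ from the affine hull $\mathcal H_i$ of $x,w_1,\dots,w_{i-1}$. The constant $h_0$ is chosen below. Let $\ell=\lceil m\kappa\ln(3/\phi)\rceil+1$. For $i\le\ell$, the projection of $2\mathcal B$ onto $\mathcal H_i$ is covered by $n_0=\lceil C/\phi\rceil^\ell$ balls of radius $\phi\sqrt N$.

Fix $w_1,\dots,w_{i-1}$, and condition on the action of $A$ on the linear space $\mathcal H_i-x$. This determines whether these points are admissible, because $r^p(w)=z^p+A^p(x-w)$.

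For $h\ge h_0$, consider lattice points of $2\mathcal B$ whose distance from $\mathcal H_i$ lies in $[h\phi\sqrt N,2h\phi\sqrt N)$. By a volume bound, there are at most $n_0(Ch)^N$ of them. For each such point $w$, the variable $\langle k_j^p,r^p(w)\rangle$ is conditionally Gaussian with standard deviation at least $ch\phi$, and different nodes are independent. So $w$ is admissible with conditional probability at most $2^P(C/h)^{\alpha'N}$. The expected number of choices for $w_i$ is therefore at most
$$\sum_{h=h_0,2h_0,4h_0,\dots}n_0\,(Ch^{1-\alpha'})^N\le\exp(-N)$$
for large $N$, if $h_0$ is a large constant. This constant does not depend on $\phi$.

The expected number of chains of length $\ell$ is thus at most $\exp(-\ell N)$. By the choice of $\ell$, w.h.p. no rounded family has such a chain. Taking a maximal chain shows that all admissible points lie within $h_0\phi\sqrt N$ of an affine space of dimension less than $\ell$. Hence $n_0$ balls of radius $(h_0+2)\phi\sqrt N$ cover the solutions of (11). ∎

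*Proof of Lemma 6.* Since $\kappa>m$, we can choose $\gamma$ with $1/\gamma$ an integer and $\alpha:=(1-4\gamma)\kappa/m>1$. Split the nodes into $1/\gamma$ fixed groups of nearly equal size.

Suppose that (i) fails. By (3), $\|r_*^p\|\le C$ for all but $\gamma P$ nodes. So all but $2\gamma P$ nodes satisfy $\min_j|\langle k_j^p,r_*^p\rangle|\le C\phi$.

For a group $\mathcal I$, let $\mathcal S_{\mathcal I}$ be the set of $w\in\mathcal B$ with $\min_j|\langle k_j^p,r^p(w)\rangle|\le C\phi$ for at least $\alpha N$ nodes outside $\mathcal I$. Then $x^*\in\mathcal S_{\mathcal I}$ for large $N$. By Lemma 7, w.h.p. $\mathcal S_{\mathcal I}$ is covered by $n_0$ balls of radius $C\phi\sqrt N$.

The set $\mathcal S_{\mathcal I}$ depends only on $x$, $\Pi_t$, and $(D^p)_{p\notin\mathcal I}$. We may therefore choose the centers in $\mathcal B$ as functions of these variables, setting them to zero when no cover exists. Apply Lemma 5 to each center, with $\delta=C\phi^2$ and with $\varepsilon\gamma$ in place of $\varepsilon$. One center is within $C\phi\sqrt N$ of $x^*$, so all but $\varepsilon\gamma P$ nodes of $\mathcal I$ satisfy $V_t^p\le C\phi^2$. Summing over the groups gives (ii). ∎

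### F. Proof of Theorem 2

Consider protocols with $\limsup_N\mathrm{EMSE}\le\Delta$. We may assume that $\Delta$ is below a small constant, because otherwise the claims follow by enlarging $C$.

Let $w$ be the projection of $\hat x$ onto $\mathcal B$. By Markov's inequality, $\|w-x^*\|^2\le3\Delta N$ with probability at least $1/2$ for large $N$. The proof uses a number of high-probability events that does not depend on $N$. We fix an outcome on which all of them hold, together with this inequality.

Take $\varepsilon=\gamma/4$ if $\kappa>m$, and $\varepsilon=1/2$ otherwise. Let $\bar V_t$ be the smallest number that is at least $\Delta$ and satisfies $V_t^p\le\bar V_t$ for all but $\varepsilon P$ nodes. Then $\bar V_t$ is non-increasing and $\bar V_0=1+o(1)$. Lemma 5, with $\mathcal I$ the set of all nodes, gives $\bar V_T\le C\Delta$.

For a node with $V_T^p\le\bar V_T$, Lemma 3(a) gives $\det K_T^p\le(V_T^p/V_0^p)\det K_0^p\le C\Delta$. Together with Lemma 4, this proves $R_{agg}\ge L/2-C$.

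Now let $\kappa>m$. Different nodes may make progress in different rounds, so we compare a local clock for each node with a global clock.

**Local steps.** Divide the rounds of node $p$ into consecutive *steps*. The first step starts at time $0$. A step that starts at time $s$ ends at the first time $s'$ with $\det K_{s'}^p\le\frac12\det K_s^p$, and the next step starts at $s'$.

For $t\ge1$, take the last step completed by time $t$, and let $k_1,\dots,k_m$ be the vectors that Lemma 3 assigns to its pair $(K_s^p,K_{s'}^p)$. Use fixed vectors if there is no such pair of positive definite matrices. By causality, these vectors are functions of $(x,\Pi_{t-1},D^p)$. Put $\phi_t^p=\min_j|\langle k_j,e^p\rangle|$. We claim that
$$\text{if }\bar V_{t-1}>\Delta,\text{ then at least }\gamma P\text{ nodes satisfy }(\phi_t^p)^2\ge c\,\bar V_{t-1}. \tag{12}$$
To see this, apply Lemma 6 at time $t-1$ for each $\phi$ with $C\phi^2\in\{\Delta,2\Delta,4\Delta,\dots\}\cap(0,2]$, where $C$ is the constant of that lemma. The largest of these levels below $\bar V_{t-1}$ is at least $\bar V_{t-1}/2$. At that level, (ii) fails by the definition of $\bar V_{t-1}$, so (i) holds.

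**Global epochs.** Let $t_0=0$, and let $t_j$ be the first time with $\bar V_{t_j}\le\bar V_{t_{j-1}}/4$. Let $t_J$ be the last such time, and put $q_j=\bar V_{t_{j-1}}/\bar V_{t_j}\ge4$. Since $\bar V_{t_J}\le4\bar V_T\le C\Delta$, we have $1\le J\le T$ and $\prod_jq_j\ge c/\Delta$. By the AM–GM inequality,
$$\sum_{j=1}^Jq_j\ge cJ\Delta^{-1/J}. \tag{13}$$

Call epoch $j$ *good* for node $p$ if
$$V_T^p\le\bar V_T,\qquad V_{t_j}^p\le\bar V_{t_j},\qquad (\phi_{t_j}^p)^2\ge c\,\bar V_{t_{j-1}}.$$
One round before $t_j$ we have $\bar V_{t_j-1}>\bar V_{t_{j-1}}/4\ge\Delta$. So (12) shows that, for a suitable $c$, each epoch is good for at least $(\gamma-2\varepsilon)P=\gamma P/2$ nodes. By averaging, some node $p$ satisfies
$$\sum_{j\text{ good for }p}q_j\ge\frac\gamma2\sum_{j=1}^Jq_j. \tag{14}$$
Fix this node.

**Charging epochs to steps.** If epoch $j$ is good, then $V_{t_j}^p\le\bar V_0/4\le V_0^p/2$. By Lemma 3(a), the node has completed a step by time $t_j$. Charge epoch $j$ to the last such step.

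Consider a step from $s$ to $s'$ that is charged, and let $j\le j'$ be the first and last epochs charged to it. No further step ends by time $t_{j'}$, so $\det K_{t_{j'}}^p>\frac12\det K_{s'}^p$. Lemma 3(a) gives $V_{s'}^p\le2V_{t_{j'}}^p\le2\bar V_{t_{j'}}$. Lemma 3(b) then yields
$$\Omega(K_{s'}^p,e^p)-\Omega(K_s^p,e^p)\ge\frac{(\phi_{t_j}^p)^2}{8V_{s'}^p}\ge c\,\frac{\bar V_{t_{j-1}}}{\bar V_{t_{j'}}}=c\prod_{i=j}^{j'}q_i\ge c\sum_{i=j}^{j'}q_i.$$
The quantity $\Omega(K_t^p,e^p)$ never decreases in $t$. Summing over the charged steps, and using (13) and (14), gives $\Omega(K_T^p,e^p)\ge cJ\Delta^{-1/J}$.

By Lemma 4,
$$c\,2^{-2R_{agg}}\le\det K_T^p=\frac{V_T^p}{\Omega(K_T^p,e^p)^{m-1}}\le C\Delta\,\big(J\Delta^{-1/J}\big)^{-(m-1)}.$$
Taking logarithms,
$$R_{agg}\ge\frac L2+\frac{m-1}2\Big(\frac LJ+\log_2J\Big)-C.$$
The function $L/J+\log_2J$ decreases up to $J=L\ln2$, where it attains its minimum $\log_2L+O(1)$. Since $J\le T$, it is at least $L/T+\log_2\min\{T,L\}-C$. Therefore $R_{agg}\ge F(T,\Delta)-C$. ∎
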